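# Modified Loss of Momentum Gradient Descent: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo and Shigida proved that heavy-ball momentum (HB) with a small step size $h$ is exactly gradient descent on a modified loss along an attractive invariant manifold. They also showed that mini-batch HB is tracked to any order $O(h^R)$ by a memoryless iteration whose coefficients are sums over rooted trees. We give short, self-contained proofs of these theorems at full strength by reading HB backward from the current iterate. The manifold becomes the fixed point of an explicit operator that contains no inverse map, and the modified loss is an exponential average along the past trajectory. The past increments solve one system of equations. Its formal solution is the tree formula, and its Taylor remainder gives the approximation bound.

## 1 Introduction

Fix a momentum $\beta\in(0,1)$ and a step size $h>0$. For a loss $L\colon\mathbb R^d\to\mathbb R$, the heavy-ball method (HB) of Polyak [12] is

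$$
v^{(n+1)}=\beta v^{(n)}-\nabla L(\theta^{(n)}),\qquad \theta^{(n+1)}=\theta^{(n)}+hv^{(n+1)}. \tag{1}
$$

If $v^{(0)}=0$ and step $n$ uses its own mini-batch loss $L^{(n)}$, eliminating the velocity gives

$$
\theta^{(n+1)}=\theta^{(n)}-h\sum_{k=0}^n\beta^k\nabla L^{(n-k)}(\theta^{(n-k)}). \tag{2}
$$

Cattaneo and Shigida [3] showed that the dependence on past iterates can be removed, exactly for (1) and to any finite order for (2). Their headline result is the exact statement, Theorem 1 below. They use the words "main theorems" for the finite-order statements, Theorems 3 and 4 below. We prove all three, using only calculus and the Banach fixed-point theorem.

### 1.1 One Loss on an Invariant Manifold

Reducing a multistep method to a one-step method on an invariant manifold goes back to Kirchgraber [6]. For HB, Kovachki and Stuart [8] built the manifold with a graph transform, which requires inverting the position update. The proof in [3] keeps that transform and imports its sup-norm estimate. It then bounds inverse Jacobians and their differences to obtain a $C^1$ contraction on vector fields with symmetric Jacobian.

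Kong, Massetti and Wang [7] treat the same map with a periodic potential and find sharp thresholds for an invariant gradient graph. Their operator also contains an inverse map, and the regularity of its fixed point is proved separately.

**Contribution 1.** We replace the graph transform by the explicit operator (10). One application of the product and chain rules gives all its bounds, and its contraction estimate takes one line. No symmetry has to be tracked, because the modified loss can be written down afterwards; see (14).

Contracting in the sup norm on a ball of a stronger norm is a classical device [5, 9]. Identity (13) is a coordinate form of the conformal identity for the Liouville form, which is also the source of exactness in [7]. Formula (14) is a discrete discounted action, as in Marò and Sorrentino [11]. The short attraction estimate is the one in [3].

### 1.2 Removing Memory to Any Order

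Taylor-expanding past gradients at the current iterate was used to second order in [2] and to all orders in [3]. Lyu et al. [10] obtain continuous-time approximations of any order in the full-batch case. The argument in [3] expands the past of the *approximating* sequence, which requires high derivatives of recursively defined coefficients. The tree formula then takes another induction and two counting lemmas on marked trees.

**Contribution 2.** We expand the past of HB itself, whose increments solve the closed system (17). This gives both the tree formula and the error bound. Only the losses are Taylor-expanded in the estimates, and no marked trees appear. We assume $R+1$ bounded derivatives where [3] assumes $2R$.

System (17) has the shape of the stage equations of an implicit Runge–Kutta method, and we expand it by Butcher's technique [1], [4, Section III.1].

### 1.3 Organization

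Section 2 contains Contribution 1 and Section 3 contains Contribution 2. Section 4 deduces that the two descriptions agree to every order. Appendix A checks that our coefficients are the ones defined in [3].

### 1.4 Technical Background and Notation

**Norms.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\nabla f$ for the Jacobian of a vector field $f$. For a $C^1$ vector- or matrix-valued function on $\mathbb R^d$, put

$$
|f|_0=\sup\|f\|,\qquad |f|_1=\sup\|\nabla f\|,\qquad |f|_2=\operatorname{Lip}(\nabla f).
$$

For $j=0,1,2$, the product and chain rules give

$$
|Af|_j\le\sum_{i=0}^j\binom ji|A|_i|f|_{j-i},\qquad
|f\circ(\mathrm{id}+w)|_j\le(1+|w|_1)^j|f|_j+\mathbf 1_{j=2}\,|f|_1|w|_2. \tag{3}
$$

Taylor's formula on a segment of any length $s>0$ gives

$$
|f|_1\le 2|f|_0/s+s|f|_2/2. \tag{4}
$$

**Trees.** All trees are unlabeled, rooted and nonempty, and $|\tau|$ is the number of vertices. We write $\tau=[\tau_1,\dots,\tau_q]$, with $q\ge0$, if deleting the root leaves the multiset $\tau_1,\dots,\tau_q$. If its multiplicities are $\mu_1,\mu_2,\dots$, the symmetry coefficient is $\sigma(\tau)=\prod_i\sigma(\tau_i)\prod_j\mu_j!$.

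For a polynomial $Q$ and vectors $y_\tau$, we have the identity of formal series

$$
h\nabla Q\Big(\theta+\sum_\tau\frac{h^{|\tau|}}{\sigma(\tau)}y_\tau\Big)
=\sum_{\tau=[\tau_1,\dots,\tau_q]}\frac{h^{|\tau|}}{\sigma(\tau)}\nabla^{q+1}Q(\theta)[y_{\tau_1},\dots,y_{\tau_q}]. \tag{5}
$$

Indeed, the $q$th Taylor term carries the factor $1/q!$, and each multiset arises from $q!/\prod_j\mu_j!$ ordered tuples.

## 2 Exact Representation

Assume that $L\in C^3(\mathbb R^d,\mathbb R)$ satisfies

$$
\sup\|\nabla^jL\|\le D_j\quad(j=1,2,3),\qquad \operatorname{Lip}(\nabla^3L)\le D_4. \tag{6}
$$

To a vector field $g$ associate

$$
V_g=-\frac{\nabla L}{1-\beta}+hg,\qquad U_g=\beta V_g-\nabla L=-\frac{\nabla L}{1-\beta}+h\beta g,
$$

$$
F_g=\mathrm{id}+hU_g,\qquad B_g=\mathrm{id}-hV_g.
$$

At the state $(\theta,V_g(\theta))$, the next velocity is $U_g(\theta)$, the next position is $F_g(\theta)$, and the previous position is $B_g(\theta)$. The graph of $V_g$ is therefore invariant under (1) exactly when

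$$
V_g\circ F_g=U_g. \tag{7}
$$

Define

$$
c_j=1+\frac1{(1-\beta)^3}\sum_{i=0}^j\binom jiD_{i+2}D_{j-i+1},\qquad j=0,1,2. \tag{8}
$$

These are the constants $\gamma,\delta,\lambda$ of [3, Appendix A.1]. Let $X$ be the set of $g\in C^1(\mathbb R^d,\mathbb R^d)$ with $|g|_j\le c_j$ for $j=0,1,2$. The class $\Gamma$ of [3] consists of those $g\in X$ whose Jacobian is symmetric. For $g\in X$, both $V_g$ and $U_g$ are Lipschitz with constant

$$
K=\frac{D_2}{1-\beta}+hc_1 .
$$

**Theorem 1** ([3, Section 2.1]). *Assume (6) and let $h$ be small enough.*

1. *Equation (7) has exactly one solution $g_h$ in $X$.*
2. *We have $g_h=\nabla G_h$ for some $G_h\in C^2(\mathbb R^d,\mathbb R)$, so $g_h\in\Gamma$. On the graph of $V_{g_h}$, iteration (1) is*
$$
\theta^{(n+1)}=\theta^{(n)}-\frac h{1-\beta}\nabla L_h(\theta^{(n)}),\qquad L_h=L-h\beta(1-\beta)G_h .
$$
3. *With $\rho_h=\beta(1+hK)<1$, every trajectory of (1) satisfies*
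$$
\|v^{(n)}-V_{g_h}(\theta^{(n)})\|\le\rho_h^n\,\|v^{(0)}-V_{g_h}(\theta^{(0)})\|.
$$

The idea is to solve (7) in its backward form. Take $h\le1$ so small that $\beta+hK<1$, which also gives $\rho_h<1$. For $g\in X$ the map $B_g$ is bijective, because $\theta\mapsto\zeta+hV_g(\theta)$ is a contraction for every $\zeta$. Hence

$$
V_g\circ F_g=U_g\iff B_g\circ F_g=\mathrm{id}\iff F_g\circ B_g=\mathrm{id}\iff V_g=U_g\circ B_g. \tag{9}
$$

Define $Sg$ by $V_{Sg}=U_g\circ B_g$, so that the solutions of (7) in $X$ are the fixed points of $S$. Writing $\nabla L-\nabla L\circ B_g$ as an integral gives

$$
Sg=\beta\,g\circ B_g+\frac1{1-\beta}\int_0^1\big(\nabla^2L\circ(\mathrm{id}-thV_g)\big)V_g\,\mathrm dt. \tag{10}
$$

**Lemma 2.** *The set $X$ is complete for $|\cdot|_0$. For small $h$, the operator $S$ maps $X$ into itself and is a contraction for $|\cdot|_0$.*

*Proof.* Take a uniformly Cauchy sequence in $X$. By (4) applied to differences, its derivatives are also uniformly Cauchy. The limit is thus $C^1$ and inherits the three bounds.

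Below, the constants in $O(h)$ depend only on $\beta,D_1,\dots,D_4$. Let $g\in X$, $j\in\{0,1,2\}$ and $t\in[0,1]$. Then $|V_g|_j\le D_{j+1}/(1-\beta)+O(h)$, so the chain rule in (3) gives

$$
|g\circ B_g|_j\le c_j+O(h),\qquad |\nabla^2L\circ(\mathrm{id}-thV_g)|_j\le D_{j+2}+O(h).
$$

By (10), $Sg$ is $C^1$. The product rule in (3) and definition (8) give

$$
|Sg|_j\le\beta c_j+\frac1{(1-\beta)^2}\sum_{i=0}^j\binom jiD_{i+2}D_{j-i+1}+O(h)=c_j-(1-\beta)+O(h). \tag{11}
$$

Hence $Sg\in X$ for small $h$. Finally, for $f,g\in X$,

$$
h|Sf-Sg|_0=|U_f\circ B_f-U_g\circ B_g|_0\le|U_f-U_g|_0+K|B_f-B_g|_0=h(\beta+hK)|f-g|_0 . \tag{12}
$$

∎

*Proof of Theorem 1.* Part 1 follows from (9), Lemma 2 and the Banach fixed-point theorem. From now on we omit the subscript $g_h$ from $U,V,F,B$.

For part 2, equation (9) gives $(\nabla B)^{\top}(U\circ B)=(I-h\nabla V)^\top V=V-\frac h2\nabla\|V\|^2$. Substituting into $U=\beta V-\nabla L$ yields

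$$
U=-\nabla\Lambda+\beta(\nabla B)^\top(U\circ B),\qquad \Lambda:=L-\frac{h\beta}2\|V\|^2. \tag{13}
$$

Let $B^k$ be the $k$th iterate of $B$. Applying (13) $N$ times and using the chain rule,

$$
U=-\nabla\sum_{k<N}\beta^k\Lambda\circ B^k+\beta^N\big(\nabla(B^N)\big)^\top(U\circ B^N).
$$

The last term has norm at most $\rho_h^N|U|_0$, so it tends to zero uniformly. The sum converges pointwise, since $\Lambda$ is Lipschitz and $\|B^k(\theta)-\theta\|\le kh|V|_0$. Therefore

$$
L_h:=(1-\beta)\sum_{k=0}^\infty\beta^k\Big(L-\frac{h\beta}2\|V\|^2\Big)\circ B^k \tag{14}
$$

is differentiable, with $\nabla L_h=-(1-\beta)U=\nabla L-h\beta(1-\beta)g_h$. The function $G_h=(L-L_h)/(h\beta(1-\beta))$ then has gradient $g_h\in C^1$, and $F=\mathrm{id}-\frac h{1-\beta}\nabla L_h$.

For part 3, let $e=v-V(\theta)$. One step of (1) sends $(\theta,v)$ to $(F(\theta)+h\beta e,\ U(\theta)+\beta e)$. By (7), the new value of $e$ is

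$$
\beta e+V(F(\theta))-V(F(\theta)+h\beta e),
$$

which has norm at most $\beta(1+hK)\|e\|$. ∎

## 3 Approximation

### 3.1 Coefficients and Main Bound

The memoryless coefficients $d_m^{(n)}$ and history coefficients $a_m^{(n,k)}$ of [3] can be collected in formal series

$$
F_n=\mathrm{id}+\sum_{m\ge1}h^md_m^{(n)},\qquad H_{n,k}=\mathrm{id}+\sum_{m\ge1}h^ma_m^{(n,k)},\qquad 0\le k\le n.
$$

Their defining recursion, written out in Appendix A, is

$$
F_n=\mathrm{id}-h\sum_{k=0}^n\beta^k\nabla L^{(n-k)}\circ H_{n,k},\qquad
H_{n,k}=\mathrm{id}-\sum_{l=1}^k(F_{n-l}-\mathrm{id})\circ H_{n,l}. \tag{15}
$$

The first equation determines $d_m$ from the $a_r$ with $r<m$. The second determines $a_m$ from the same $a_r$ and the $\nabla^id_j$ with $i+j\le m$. By induction, $d_m^{(n)}(\theta)$ and $a_m^{(n,k)}(\theta)$ are fixed polynomials in the loss derivatives of order at most $m$ at $\theta$. In particular, they are defined for $C^m$ losses.

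For $\tau=[\tau_1,\dots,\tau_q]$ and $l\ge0$, define vector fields recursively by

$$
E^{(n)}_{\tau,l}=\sum_{k=l}^n\beta^{k-l}\,\nabla^{q+1}L^{(n-k)}\big[Y^{(n)}_{\tau_1,k},\dots,Y^{(n)}_{\tau_q,k}\big],\qquad
Y^{(n)}_{\tau,k}=\sum_{l=1}^kE^{(n)}_{\tau,l}. \tag{16}
$$

For $l\ge1$ these are the fields of [3, Section 3.2]. Since $Y^{(n)}_{\tau,0}=0$, we have $E^{(n)}_{\tau,0}=\beta E^{(n)}_{\tau,1}$ whenever $|\tau|\ge2$.

**Theorem 3** (Tree formula; [3, Section 3.2]). *For $m\ge1$ and $C^m$ losses,*

$$
d_m^{(n)}=-\sum_{|\tau|=m}\frac{E^{(n)}_{\tau,0}}{\sigma(\tau)}.
$$

*In particular, $d_m^{(n)}=-\beta\sum_{|\tau|=m}E^{(n)}_{\tau,1}/\sigma(\tau)$ for $m\ge2$.*

**Theorem 4** (Memoryless approximation; [3, Section 3.1]). *Fix an integer $R\ge2$, a horizon $T>0$ and an open convex set $\mathcal D\subseteq\mathbb R^d$. Let the losses $L^{(n)}\in C^{R+1}(\mathcal D)$ have derivatives of orders $1,\dots,R+1$ bounded uniformly in $n$. For $h\in(0,1/2)$, suppose that the sequence (2) and the sequence*

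$$
\tilde\theta^{(n+1)}=\tilde\theta^{(n)}+\sum_{m=1}^Rh^md_m^{(n)}(\tilde\theta^{(n)}),\qquad\tilde\theta^{(0)}=\theta^{(0)},
$$

*both lie in $\mathcal D$. Then, for $0\le n\le T/h$,*

$$
\|\theta^{(n)}-\tilde\theta^{(n)}\|\le Ch^R,\qquad
\Big\|\tilde\theta^{(n+1)}-\tilde\theta^{(n)}+h\sum_{k=0}^n\beta^k\nabla L^{(n-k)}(\tilde\theta^{(n-k)})\Big\|\le Ch^{R+1},
$$

*where $C$ depends only on $T,\beta,R$ and the derivative bounds.*

Both proofs start from one observation. Fix $n$, and put $\theta=\theta^{(n)}$ and $u_l=\theta^{(n-l)}-\theta^{(n-l+1)}$. Then $\theta^{(n-k)}=\theta+u_1+\dots+u_k$, so (2) becomes

$$
u_l=h\sum_{k=l}^n\beta^{k-l}\,\nabla L^{(n-k)}(\theta+u_1+\dots+u_k),\qquad 0\le l\le n. \tag{17}
$$

The next step of HB is $-u_0$. We first solve (17) in formal series and then bound the truncation error.

### 3.2 The Formal Solution

*Proof of Theorem 3.* Fix $\theta$. Replacing each loss by its Taylor polynomial of degree $m$ at $\theta$ changes neither side at $\theta$, so we may assume that the losses are polynomials. Formal maps $\mathrm{id}+hf_1+h^2f_2+\cdots$ with polynomial $f_i$ form a group under composition, with inverses found order by order.

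Subtracting the second equation of (15) at consecutive values of $k$ gives $H_{n,k-1}=F_{n-k}\circ H_{n,k}$. Hence $H_{n,k}=F_{n-k}^{-1}\circ\dots\circ F_{n-1}^{-1}$, and so

$$
H_{n-l,k-l}\circ H_{n,l}=H_{n,k},\qquad l\le k\le n.
$$

Consider the formal series $u_l=-(F_{n-l}-\mathrm{id})(H_{n,l}(\theta))$. The second equation of (15) says that $H_{n,k}(\theta)=\theta+u_1+\dots+u_k$. The first, taken at time $n-l$ and composed with $H_{n,l}$, then says that the $u_l$ solve (17).

By (5) and (16), the series $\sum_\tau h^{|\tau|}E^{(n)}_{\tau,l}(\theta)/\sigma(\tau)$ also solve (17). The formal solution is unique, because the factor $h$ on the right determines each order from the lower ones. Taking $l=0$, where $u_0=\theta-F_n(\theta)$, proves the theorem. ∎

### 3.3 The Truncation Error

In this subsection, the constants in $O(\cdot)$ depend only on $\beta$, $R$ and the derivative bounds. We omit the superscript $(n)$ from $E$ and $Y$.

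**Lemma 5.** *Let the losses be as in Theorem 4.*

*(a) For $|\tau|\le R$, both $E_{\tau,l}$ and $\nabla E_{\tau,l}$ are $O((1+l)^{|\tau|-1})$ on $\mathcal D$.*

*(b) Suppose that vectors $u_l$ solve (17), with $\theta+u_1+\dots+u_k\in\mathcal D$ for $0\le k\le n$. Then, for $0\le r\le R$,*

$$
u_l=\sum_{|\tau|\le r}\frac{h^{|\tau|}}{\sigma(\tau)}E_{\tau,l}(\theta)+O\big(h^{r+1}(1+l)^r\big).
$$

*Proof.* For $0\le p\le R$,

$$
\sum_{k\ge l}\beta^{k-l}k^p\le(1+l)^p\sum_{b\ge0}\beta^b(1+b)^p=O((1+l)^p). \tag{18}
$$

(a) If the claim holds for the subtrees $\tau_i$, then $Y_{\tau_i,k}$ and $\nabla Y_{\tau_i,k}$ are $O(k^{|\tau_i|})$. The $k$th summand of $E_{\tau,l}$ and its derivative are therefore $O(\beta^{k-l}k^{|\tau|-1})$. Now apply (18).

(b) For $r=0$ the claim is $u_l=O(h)$, which follows from (17). In particular, $y_k:=u_1+\dots+u_k=O(kh)$. Assume the claim for $r-1$. Summing it over $l=1,\dots,k$ gives

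$$
y_k=z_k+O((kh)^r),\qquad z_k:=\sum_{|\tau|<r}\frac{h^{|\tau|}}{\sigma(\tau)}Y_{\tau,k},
$$

with all fields evaluated at $\theta$. We show that

$$
h\nabla L^{(n-k)}(\theta+y_k)=\sum_{|\tau|\le r}\frac{h^{|\tau|}}{\sigma(\tau)}\nabla^{q+1}L^{(n-k)}(\theta)[Y_{\tau_1,k},\dots,Y_{\tau_q,k}]+O\big(h(kh)^r\big). \tag{19}
$$

The left side is $O(h)$, and by (a) the term of $\tau$ is $O(h(kh)^{|\tau|-1})$. If $kh>1$, the error term absorbs all of these.

If $kh\le1$, let $Q$ be the Taylor polynomial of $L^{(n-k)}$ of degree $r$ at $\theta$. Since $\mathcal D$ is convex and $y_k,z_k=O(1)$,

$$
\nabla L^{(n-k)}(\theta+y_k)=\nabla Q(\theta+y_k)+O((kh)^r)=\nabla Q(\theta+z_k)+O((kh)^r).
$$

Expand $h\nabla Q(\theta+z_k)$ by (5). The number of nonzero terms is bounded in terms of $r$. Trees with $|\tau|\le r$ give the sum in (19), and each larger tree contributes $O(h(kh)^{|\tau|-1})=O(h(kh)^r)$. This proves (19).

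Multiply (19) by $\beta^{k-l}$ and sum over $k=l,\dots,n$. By (16), (17) and (18), the result is the claim for $r$. ∎

*Proof of Theorem 4.* Let $P_n=\sum_{m=1}^Rh^md_m^{(n)}$. By Theorem 3 and Lemma 5 with $l=0$ and $r=R$, the map $P_n$ is $O(h)$-Lipschitz on $\mathcal D$, and

$$
\theta^{(n+1)}=\theta^{(n)}+P_n(\theta^{(n)})+O(h^{R+1}).
$$

Thus $e_n=\tilde\theta^{(n)}-\theta^{(n)}$ satisfies $e_0=0$ and, for a constant $M$,

$$
\|e_{n+1}-e_n\|\le Mh\big(\|e_n\|+h^R\big). \tag{20}
$$

It follows that $\|e_n\|+h^R\le(1+Mh)^nh^R\le \exp(MT)h^R$ for $n\le T/h$. This is the first bound. By (2), the vector in the second bound equals

$$
e_{n+1}-e_n+h\sum_{k=0}^n\beta^k\big(\nabla L^{(n-k)}(\tilde\theta^{(n-k)})-\nabla L^{(n-k)}(\theta^{(n-k)})\big).
$$

Its norm is at most $Ch^{R+1}$ by (20), the first bound and the bound on the Hessians. ∎

## 4 Matching the Two Descriptions

The comparison of the exact and approximate updates in [3, Section 5] uses the composition law for tree series and a stability estimate for inverse maps. Here it is the case $n=\infty$ of Lemma 5.

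**Corollary 6.** *Let $L^{(n)}\equiv L$, where $L\in C^{R+1}(\mathbb R^d,\mathbb R)$ satisfies (6) and has bounded derivatives of orders $1,\dots,R+1$. Then the limits $d_m^{(\infty)}=\lim_nd_m^{(n)}$ exist for $m\le R$, and for small $h$,*

$$
\sup_\theta\Big\|\frac h{1-\beta}\nabla L_h(\theta)+\sum_{m=1}^Rh^md_m^{(\infty)}(\theta)\Big\|=O(h^{R+1}).
$$

*Proof.* Since (18) bounds the infinite sums, definition (16) and the proof of Lemma 5 apply unchanged with $n=\infty$. Induction on $\tau$ and dominated convergence, justified by Lemma 5(a), give $E^{(n)}_{\tau,l}\to E^{(\infty)}_{\tau,l}$. Hence the formula of Theorem 3 passes to the limit.

In the notation of Section 2, $U$ is bounded and $U=-\nabla L+\beta\,U\circ B$, so $U=-\sum_{k\ge0}\beta^k\nabla L\circ B^k$. Put $u_l=-hU(B^l(\theta))$. For $l\ge1$, (9) gives $u_l=B^l(\theta)-B^{l-1}(\theta)$. These vectors therefore solve (17) with $n=\infty$. Apply Lemma 5(b) to $u_0=\frac h{1-\beta}\nabla L_h(\theta)$. ∎

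## 5 Concluding Remarks

Both arguments use the fact that the previous position $\theta-hv$ is an explicit function of the present state. Used once, this removes the inverse from the graph transform. Used along the whole past, it produces (17). We have not revisited the identification of the limiting tree weights with $h$-polynomials of graph-associahedra, or the continuous-time consequences, in [3, Sections 4 and 6].

## Appendix A: The Recursion in Coefficients

Let $\mathcal K_{i,l}$ be the set of nonnegative integer tuples $(k_0,\dots,k_l)$ with $\sum_sk_s=i$ and $\sum_ssk_s=l$. By the Taylor and multinomial formulas, the coefficient of $h^p$ in $f\circ(\mathrm{id}+\sum_{r\ge1}h^ra_r)$ is

$$
\mathcal C_p(f;a)=\sum_{i+l=p}\ \sum_{(k_0,\dots,k_l)\in\mathcal K_{i,l}}\frac{1}{k_0!\cdots k_l!}\,
\nabla^if\big[\underbrace{a_1}_{k_0\text{ times}},\dots,\underbrace{a_{l+1}}_{k_l\text{ times}}\big].
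$$

At order $h^m$, the equations (15) thus read

$$
d_m^{(n)}=-\sum_{k=0}^n\beta^k\,\mathcal C_{m-1}\big(\nabla L^{(n-k)};a^{(n,k)}\big),\qquad
a_m^{(n,k)}=-\sum_{s=1}^k\sum_{j=1}^m\mathcal C_{m-j}\big(d_j^{(n-s)};a^{(n,s)}\big).
$$

Since $a^{(n,0)}=0$, the term $k=0$ of the first sum vanishes for $m\ge2$. These are, term by term, the definitions in [3, Section 3.1].
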